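\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Policy Mirror Descent with a Noisy Critic: Sharp Lower Bounds,\\
Optimal Complexity, and Monotone Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic policy mirror descent (SPMD) solves a Markov decision process with convex regularizers from noisy estimates of action-value functions. Lan showed that unbiased estimates with mean square error $\sigma^2$ contribute $\cO(\sigma H^{3/2}\sqrt{\log|\cA|/N})$ to the optimality gap after $N$ iterations, where $H=1/(1-\gamma)$ and $\cA$ is the action space. We construct a problem with $\cO(\log N)$ states on which this bound is attained up to an absolute constant. The example applies to every stepsize sequence that at most doubles in one step, with or without entropy perturbation. We then show that the loss belongs to the method. A variant that tests each update on a batch of random size finds an $\epsilon$-solution with $\tilde\cO(H+\min\{H^2\sigma^2/\epsilon^2,\,H\sigma^2/(\mu\epsilon)\})$ estimates, where $\mu\ge0$ is the strong convexity modulus. This saves a factor $H$ in the stochastic terms, and with high probability no iteration increases the cost at any state. Finally, we prove that no method can improve the stochastic terms, or the amount of bias that the variant tolerates, by more than logarithmic factors.
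\end{abstract}

\section{Introduction}\label{sec:intro}

We study how accurately a regularized Markov decision process (MDP) can be solved when policies are evaluated with noise. Let $(\cS,\cA,\cP,c,\gamma)$ be an MDP with finite state space $\cS$, finite action space $\cA$, transition kernel $\cP$, cost $c$ and discount factor $\gamma\in(0,1)$, and put $H:=1/(1-\gamma)$. A policy $\pi$ assigns to each state $s$ a point $\pi(s)$ of the probability simplex over $\cA$.

Each state also has a closed convex regularizer $h_s$ on this simplex. It may take the value $+\infty$ to express constraints, but it is finite at the uniform distribution $u$. We assume that $h_s-\mu\KL(\cdot\|u)$ is convex for some $\mu\ge0$, and call $\pi$ feasible if every $h_s(\pi(s))$ is finite. The value functions of a feasible policy are determined by
\begin{equation}\label{eq:QV}
Q^\pi(s,a)=c(s,a)+h_s(\pi(s))+\gamma\sum_{s'}\cP(s'|s,a)V^\pi(s'),\qquad
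V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(s)\rangle .
\end{equation}
Let $\pi^*$ minimize $V^\pi(s)$ at all states, let $V^*:=V^{\pi^*}$, and let $\nu^*$ be a stationary distribution of $\pi^*$. Following Lan~\cite{Lan}, we write $f(\pi):=\bbe_{s\sim\nu^*}[V^\pi(s)]$.

The regularizers are known, while $c$ and $\cP$ are accessible only through a \emph{critic}. When called at a feasible policy $\pi$, the critic returns a random array $\cQ$ that satisfies, conditionally on the past,
\begin{equation}\label{eq:critic}
\|\bbe[\cQ]-Q^\pi\|_\infty\le\varsigma,\qquad \bbe[\|\cQ-Q^\pi\|_\infty^2]\le\sigma^2 .
\end{equation}
Here $0\le\varsigma\le\sigma$ and $\sigma>0$, and the law of the error may change from call to call. This is the model of \cite[Section~4]{Lan}. The methods analyzed there start from $\pi_0(s)=u$ and set
\begin{equation}\label{eq:spmd}
\pi_{k+1}(s)=\argmin_p\big\{\eta_k[\langle\cQ_k(s,\cdot),p\rangle+h_s(p)+\tau_k\KL(p\|u)]+\KL(p\|\pi_k(s))\big\},
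\end{equation}
where $\cQ_k$ estimates the action-value function of $\pi_k$ for the regularizers $h_s+\tau_k\KL(\cdot\|u)$. The case $\tau_k=0$ is stochastic policy mirror descent (SPMD), and the case $\tau_k>0$ is stochastic approximate policy mirror descent (SAPMD).

For $\mu=0$, Theorem~6 of \cite{Lan} states that SPMD with a suitable constant stepsize satisfies
\begin{equation}\label{eq:lan}
\bbe[f(\pi_R)-f(\pi^*)]\le\frac{\gamma H[f(\pi_0)-f(\pi^*)]}{N}+2H\varsigma+\sigma H^{3/2}\sqrt{\frac{2\log|\cA|}{N}},
\end{equation}
where $R$ is uniform on $\{1,\dots,N\}$. The last term requires $N$ of order $H^3\sigma^2/\epsilon^2$ for accuracy $\epsilon$. For $\mu>0$, the recursion behind Theorem~5 of \cite{Lan} gives convergence at the rate $\gamma^k$ to the level $2H\varsigma+H\sigma^2/(2\gamma\mu)$.

Much of the later work on these methods concerns other error models. Xiao~\cite{Xiao} and Johnson, Pike-Burke and Rebeschini~\cite{JPR} prove linear rates for increasing stepsizes and treat evaluation errors as arbitrary bounded perturbations. The latter paper also shows that the rate $\gamma^k$ is sharp for exact policy mirror descent. Analyses through the regret at each state \cite{EKM,JuLan} give sublinear bounds that scale with the size of the action values and do not vanish with $\sigma$. The averaging of zero-mean errors is well understood for value-iteration schemes \cite{AGK,Vieillard}. When individual transitions can be sampled and reused, nearly minimax sampling complexities are known \cite{AMK,JiaLan,Liu,BK}, but those methods use more information than \eqref{eq:critic} provides. The black-box lower bounds of \cite{Paczolay} concern stationary points of parametrized policies.

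Two questions about the model \eqref{eq:critic} appear to be open. Firstly, a one-stage problem can be solved to accuracy $\epsilon/H$ with about $H^2\sigma^2/\epsilon^2$ noisy evaluations. The additional factor $H$ in \cite{Lan} comes from a single estimate, Lemma~12 of that paper, and it is not known whether this loss really occurs. Secondly, it is not known what the best method can achieve. We answer both questions.

Our first contribution is an example on which the last term of \eqref{eq:lan} is attained up to an absolute constant, simultaneously in $\sigma$, $H$, $N$ and $|\cA|$ (Theorem~\ref{thm:main}). The critic is unbiased. The bound holds for all iterates at once and for every schedule with $\eta_{k+1}\le2\eta_k$ and $\eta_k\tau_k\le1$. A version with three states shows that a polynomial loss remains when the errors are bounded by $\sigma$ with probability one (Theorem~\ref{thm:bounded}).

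Secondly, we give a method that avoids this loss. It computes mirror descent iterates in the background and adopts them at a state only when a statistical test certifies an improvement. For $\mu>0$ it converges at the rate $(1+1/(4H))^{-k}$ to the level $\cO((H\varsigma^2+\sigma^2)/\mu)$. For all $\mu\ge0$ it reaches accuracy $\epsilon$ with
\begin{equation}\label{eq:opt}
\tilde\cO\Big(H+\min\Big\{\frac{H^2\sigma^2}{\epsilon^2},\frac{H\sigma^2}{\mu\epsilon}\Big\}\Big)
\end{equation}
calls, provided that the bias is small enough (Theorem~\ref{thm:upper} and Corollary~\ref{cor:calls}). The guarantee holds at every state for the last iterate, and the values are monotone with high probability. Monotone improvement from samples goes back to \cite{KakadeLangford}; see also \cite{Papini}. Testing a candidate policy before adopting it is used in \cite{Thomas,Khanna}. What we add is a test whose cost is only logarithmic on average, together with a potential function that accounts for the rejected updates.

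Thirdly, we show that the second term of \eqref{eq:opt} is necessary for every method, and that our condition on the bias is necessary up to a factor of order $\sqrt{\log|\cA|}$ (Theorem~\ref{thm:minimax}). Thus the stochastic term in the complexity implied by \eqref{eq:lan} can be improved by exactly one factor of $H$, up to logarithms, and the schedules above cannot deliver this improvement.

Section~\ref{sec:prelim} recalls two basic facts. Section~\ref{sec:lower} contains the lower bounds for SPMD and SAPMD. The tested method is developed in Section~\ref{sec:tpmd}, and the lower bound for arbitrary methods is proved in Section~\ref{sec:minimax}. Section~\ref{sec:conclusion} discusses the scope of the results.

\subsection{Notation and terminology}

We write $\KL(p\|q)=\sum_ap(a)\log(p(a)/q(a))$, and $\kl(p\|q)$ for the divergence between Bernoulli laws with means $p$ and $q$. We use the standard inequalities
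\[
\KL(p\|q)\ge\tfrac12\|p-q\|_1^2,\qquad \KL(p\|u)\le\log|\cA|,\qquad \kl(p\|q)\le\frac{(p-q)^2}{q(1-q)} .
\]
The transition matrix of $\pi$ is $\cP^\pi$. Inequalities between vectors are entrywise, $|\cA|\ge2$, and a quotient with denominator $\mu=0$ is $+\infty$. The symbol $\tilde\cO$ hides factors that are polylogarithmic in the problem parameters, the initial gap, the accuracy and the confidence level.

\section{Performance Difference and Prox-mapping}\label{sec:prelim}

For a feasible policy $\pi$, define the local loss
\[
\ell_s^\pi(p):=\langle Q^\pi(s,\cdot),p\rangle+h_s(p).
\]
The first lemma is the performance difference lemma \cite[Lemma~2]{Lan} in matrix form.

\begin{lemma}\label{lem:pd}
For feasible $\pi$ and $\pi'$, and any $s\in\cS$,
\[
\ell_s^\pi(\pi(s))-\ell_s^\pi(\pi'(s))=\big[(I-\gamma\cP^{\pi'})(V^\pi-V^{\pi'})\big](s).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:QV}, the left side equals $[(I-\gamma\cP^{\pi'})V^\pi](s)-\langle c(s,\cdot),\pi'(s)\rangle-h_s(\pi'(s))$. The two subtracted terms add up to $[(I-\gamma\cP^{\pi'})V^{\pi'}](s)$.
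\end{proof}

The second is the three-point inequality \cite[Lemma~4]{Lan}.

\begin{lemma}\label{lem:three}
Let $\phi-\lambda\KL(\cdot\|u)$ be closed, convex and finite at $u$, where $\lambda\ge0$. Let $z$ be a distribution with positive entries and let $\eta>0$. Then the minimizer $z^+$ of $\eta\phi(p)+\KL(p\|z)$ has positive entries, and every distribution $p$ satisfies
\[
\eta\phi(z^+)+\KL(z^+\|z)+(1+\eta\lambda)\KL(p\|z^+)\le\eta\phi(p)+\KL(p\|z).
\]
\end{lemma}

\begin{proof}
The objective is a convex function plus $1+\eta\lambda$ times the negative entropy. Its derivative from a boundary point of the simplex towards $u$ is $-\infty$, so $z^+$ is positive. The inequality is the optimality condition at $z^+$ with the Bregman remainder of the entropy retained.
\end{proof}

\section{Lower Bounds for Stochastic Policy Mirror Descent}\label{sec:lower}

In this section we consider $N$ iterations of \eqref{eq:spmd}. We call a deterministic schedule \emph{admissible} if
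\begin{equation}\label{eq:adm}
\eta_k>0,\qquad \tau_k\ge0,\qquad \eta_{k+1}\le2\eta_k,\qquad \eta_k\tau_k\le1\qquad\text{for all }k.
\end{equation}
For $\gamma\ge1/2$ this covers every schedule in \cite[Section~4]{Lan}. With $\tau_k=0$ it also covers all nonincreasing stepsizes and the rule $\eta_{k+1}=\eta_k/\gamma$.

Put $\vartheta_k:=1/(1+\eta_k\tau_k)\in[1/2,1]$ and $t_k:=\vartheta_k\eta_k$. Then \eqref{eq:spmd} is equivalent to
\begin{equation}\label{eq:eff}
\pi_{k+1}(s)=\argmin_p\big\{t_k[\langle\cQ_k(s,\cdot),p\rangle+h_s(p)]+\KL(p\|\tilde\pi_k(s))\big\},
\end{equation}
where $\tilde\pi_k(s)$ is proportional to the entrywise power $\pi_k(s)^{\vartheta_k}$. Condition \eqref{eq:adm} gives
\begin{equation}\label{eq:ratio}
t_{k+1}\le\eta_{k+1}\le4t_k .
\end{equation}

\subsection{The hard instance}

The instance has a \emph{hub}, where the optimal action is to stay, and two groups of exits that lead to \emph{satellite} states. At a satellite the regularizer has a kink at $u$, so a large error of either sign raises the cost there. The long holding time of the satellite magnifies this increase by a factor of order $H$. An unbiased critic can therefore make the currently favored group of exits truly worse for one iteration.

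The hub responds by shifting weight between the two groups, and the normalization in each shift takes weight away from the optimal action. This loss is the mixability gap of exponential weights \cite{deRooij}. We arrange for it to cancel all progress.

\paragraph{The problem.}
Let $|\cA|=2m+1$ with $m\ge1$, and let $\Lambda:=\log(2m)$. Fix a sign vector $\chi\in\{0,1,-1\}^{\cA}$ with one zero entry, at the action $a_0$, and $m$ entries of each sign. The construction has parameters $\beta>0$, $\kappa\in[216/H,1]$ and an integer $J\ge0$. In particular, $\gamma\ge1/2$. For $0\le j\le J$ define
\begin{equation}\label{eq:param}
\bar y:=\sqrt{\kappa/H},\qquad \theta_j:=\frac{16^j\Lambda}{1300N\beta},\qquad L_j:=\frac{12\cdot2^j\,\bar y}{\theta_j}.
\end{equation}
Let $\omega_j:=2^{-j-1}$ for $j<J$ and $\omega_J:=2^{-J}$, so that $\sum_j\omega_j=1$.

The states are the hub $x$ and the satellites $(j,+)$ and $(j,-)$ for $0\le j\le J$.
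\begin{itemize}
\item At $x$, action $a_0$ has cost $0$ and stays at $x$. An action of sign $\pm$ has cost $\beta$ and leads to $(j,\pm)$ with probability $\omega_j$. The regularizer $h_x$ is $0$ on the polytope where the total weight of either sign is at most twice that of the other, and $+\infty$ elsewhere.
\item At $(j,\pm)$, every action has cost $\beta$, stays with probability $\gamma$, and leads to $x$ otherwise. The regularizer is $L_j|\langle\chi,p\rangle|$.
\end{itemize}
An optimal policy stays at $x$ forever. Hence $V^*(x)=0$ and $\nu^*$ is the point mass at $x$. Every policy has value at least $\beta/(1-\gamma^2)$ at each satellite. If $\pi$ gives weight at most $1/2$ to $a_0$ at $x$, it follows that
\begin{equation}\label{eq:gap}
f(\pi)-f(\pi^*)\ge\frac12\Big(\beta+\frac{\gamma\beta}{1-\gamma^2}\Big)\ge\frac{\beta}{2(1-\gamma^2)}\ge\frac{H\beta}{4}.
\end{equation}
Let $q_k$ be the weight of $a_0$ in $\pi_k(x)$, and let $(1-q_k)w_k$ be the total weight of the positive actions. Thus $w_k\in[1/3,2/3]$. Our aim is to keep $q_k\le1/2$.

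\paragraph{The critic.}
The \emph{level} of an odd index $k<N$ is the largest $j\le J$ with $\theta_j\le t_k$. If $t_k<\theta_0$, then $k$ has no level. Fix probabilities $p_0,\dots,p_J$ with $p_J=1$. The critic is exact except for the following errors, generated with independent coins.
\begin{itemize}
\item At iteration $0$, the entry $(x,a_0)$ has error $2\beta$ with probability $3/4$ and $-6\beta$ otherwise.
\item If $k$ is odd and has level $j$, then at iteration $k-1$ the critic \emph{marks} $k$ with probability $p_j$. In that case it selects the satellite $(j,+)$ if $w_{k-1}\ge1/2$, and $(j,-)$ otherwise. It adds $\xi\chi$ to the row of $\cQ_{k-1}$ at this satellite, where $\xi=\pm(L_j+\bar y/t_{k-1})$ with a fair random sign.
\end{itemize}
This critic is conditionally unbiased. By \eqref{eq:ratio} we have $t_{k-1}\ge\theta_j/4$, and therefore
\begin{equation}\label{eq:kick}
|\xi|\le16\cdot2^j\,\bar y/\theta_j .
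\end{equation}

\subsection{Behavior of the iterates}

We first determine the iterates at the satellites.

\begin{lemma}\label{lem:sat}
For each $k<N$, the policy $\pi_k$ is uniform at all satellites, with one exception. If $k$ is marked and has level $j$, then the selected satellite $s$ satisfies $h_s(\pi_k(s))\ge L_j\bar y/2$.
\end{lemma}

\begin{proof}
Let $u_y$ be the distribution with $u_y(a)\propto e^{y\chi(a)}$. Then
\[
\langle\chi,u_y\rangle=\frac{2m\sinh y}{1+2m\cosh y}
\]
is odd in $y$ and has the sign of $y$. For $0\le y\le1$ it is at least $\frac23\tanh y\ge y/2$.

The true action values at a satellite do not depend on the action. Suppose that the current distribution at $(j,\pm)$ is $u_y$ and that the error is $\xi\chi$, possibly with $\xi=0$. The optimality conditions of \eqref{eq:eff}, with parameters $t$ and $\vartheta$, show that the next distribution is $u_{y'}$, where
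\[
y'=\operatorname{sign}(\vartheta y-t\xi)\max\{|\vartheta y-t\xi|-tL_j,\,0\}.
\]
Thus $y=0$ is preserved when $\xi=0$. If $k$ is marked, iteration $k-1$ moves $y=0$ to $y'=\pm\bar y$. Iteration $k$ is exact because $k$ is odd, and it restores $y=0$ because $t_kL_j\ge\theta_jL_j\ge\bar y$. The result follows by induction.
\end{proof}

For the hub we use the shifted log-odds
\[
X_k:=\log\Big(\frac{3m}{2}\cdot\frac{q_k}{1-q_k}\Big).
\]
We have $X_0=\log(3/4)<0$. Since $\log(3m/2)\ge\Lambda/2$, the inequality $X_k\le\Lambda/2$ implies $q_k\le1/2$. Define
\begin{equation}\label{eq:dk}
d_k:=\frac{\kappa^2t_k}{36\,\theta_j}\ \text{ if $k$ is marked and has level $j$},\qquad d_k:=0\ \text{ otherwise}.
\end{equation}

\begin{lemma}\label{lem:hub}
If $1\le k<N$ and $q_k\le1/2$, then
\[
X_{k+1}\le\vartheta_kX_k+2\beta t_k-d_k .
\]
If the initial error at $(x,a_0)$ equals $2\beta$, then $X_1\le0$.
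\end{lemma}

\begin{proof}
We omit the index $k$ from $q,w,t$ and $\vartheta$. Value functions in this proof are those of $\pi_k$ and include the perturbation $\tau_k\KL(\cdot\|u)$.

By symmetry and induction, $\pi_k(x)$ is constant on each sign class. Let $\tilde q$ and $\tilde w$ be the parameters of $\tilde\pi_k(x)$. Then $\tilde w$ lies between $1/2$ and $w$, and
\[
\frac{2m\tilde q}{1-\tilde q}
=\Big(\frac{2mq}{1-q}\Big)^{\vartheta}\frac{2}{(2w)^\vartheta+(2-2w)^\vartheta}
\le\Big(\frac{2mq}{1-q}\Big)^{\vartheta}\Big(\frac43\Big)^{1-\vartheta},
\]
because $r^\vartheta\ge r(3/4)^{1-\vartheta}$ for $0<r\le4/3$. Hence the shifted log-odds of $\tilde q$ are at most $\vartheta X_k$.

Let $Q_0,Q_+,Q_-$ be the true action values at $x$, and put $\bar Q(w'):=w'Q_++(1-w')Q_-$. In the variables $(q',w')$, the objective of \eqref{eq:eff} is
\[
tq'\cQ_k(x,a_0)+\kl(q'\|\tilde q)+(1-q')\big[t\bar Q(w')+\kl(w'\|\tilde w)\big].
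\]
Let $\Gamma$ be the minimum of the bracket over $w'\in[1/3,2/3]$. Minimizing over $q'$ gives
\begin{equation}\label{eq:odds}
X_{k+1}\le\vartheta X_k+\Gamma-t\,\cQ_k(x,a_0).
\end{equation}
If $k$ is not marked, Lemma~\ref{lem:sat} gives $Q_+=Q_-$, so that $\Gamma=t\bar Q(w)$ and $w_{k+1}=\tilde w$. In particular, an even iteration does not move $w$ across $1/2$. When $k$ is marked we may therefore assume, by symmetry, that $w\ge1/2$ and that the selected satellite is $s=(j,+)$.

Put $o:=\omega_j[h_s(\pi_k(s))+\tau_k\KL(\pi_k(s)\|u)]$ if $k$ is marked, and $o:=0$ otherwise. An extra cost at a satellite raises its value, relative to the other satellites, by that cost divided by $1-\gamma^2$. Hence
\begin{equation}\label{eq:D}
D:=Q_+-Q_-=\frac{\gamma o}{1-\gamma^2}\ge\frac{Ho}{3}.
\end{equation}

Let $v$ be the value at $x$ and let $\rho:=\tau_k\KL(\pi_k(x)\|u)$. All satellites have the same holding time distribution, so the chain started at $x$ is at $(j,+)$ with probability at most $\omega_j$ at any time. Its expected cost at any time is thus at most $\rho+\beta+o$, and so $(1-\gamma)v\le\rho+\beta+o$. Since $Q_0=\rho+\gamma v$ and $v=qQ_0+(1-q)\bar Q(w)$, we obtain
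\[
(1-q)(\bar Q(w)-Q_0)=v-Q_0=(1-\gamma)v-\rho\le\beta+o .
\]
Using $q\le1/2$ and \eqref{eq:D}, we conclude that
\begin{equation}\label{eq:adv}
\bar Q(w)-Q_0\le2\beta+6D/H .
\end{equation}
For unmarked $k$ we have $D=0$, and both assertions follow from \eqref{eq:odds} and \eqref{eq:adv}.

Now let $k$ be marked. By Lemma~\ref{lem:sat}, \eqref{eq:param} and \eqref{eq:D},
\[
D\ge\frac H3\cdot2^{-j-1}\cdot\frac{L_j\bar y}{2}=\frac{\kappa}{\theta_j},
\]
and hence $tD\ge\kappa$. The point $w'=\tilde w-\kappa/9$ lies in $[1/3,2/3]$ and satisfies $\kl(w'\|\tilde w)\le\kappa^2/18$. Since $\tilde w\le w$,
\[
\Gamma\le t\bar Q(w)-\frac{tD\kappa}{9}+\frac{\kappa^2}{18}\le t\bar Q(w)-\frac{tD\kappa}{18}.
\]
Together with \eqref{eq:adv} and $6/H\le\kappa/36$, this gives
\[
\Gamma-tQ_0\le2\beta t-tD\kappa/36\le2\beta t-d_k .
\]
Substituting into \eqref{eq:odds} completes the proof.
\end{proof}

The next lemma turns this recursion into a condition on the marked indices.

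\begin{lemma}\label{lem:stall}
Suppose that the initial error at $(x,a_0)$ equals $2\beta$, and that every interval $\mathcal I\subseteq\{1,\dots,N-1\}$ satisfies
\begin{equation}\label{eq:interval}
\sum_{k\in\mathcal I,\ k\ \mathrm{odd}}(10\beta t_k-d_k)\le\frac\Lambda2 .
\end{equation}
Then $f(\pi_k)-f(\pi^*)\ge H\beta/4$ for all $0\le k\le N$.
\end{lemma}

\begin{proof}
Let $Y_1:=0$ and $Y_{k+2}:=\max\{Y_k+10\beta t_k-d_k,0\}$ for odd $k<N$. Each of these numbers is zero or a sum of the form \eqref{eq:interval}, so it lies in $[0,\Lambda/2]$.

By Lemma~\ref{lem:hub}, $X_1\le Y_1$. Suppose that $X_k\le Y_k$ for an odd $k<N$. Then $q_k\le1/2$, and Lemma~\ref{lem:hub} gives
\[
X_{k+1}\le Y_k+2\beta t_k-d_k\le Y_{k+2}-8\beta t_k .
\]
Hence $q_{k+1}\le1/2$. If $k+2\le N$, a second application of the lemma and \eqref{eq:ratio} give
\[
X_{k+2}\le\vartheta_{k+1}(X_{k+1}+2\beta\eta_{k+1})\le\vartheta_{k+1}Y_{k+2}\le Y_{k+2}.
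\]
By induction, $q_k\le1/2$ for all $k\le N$, and \eqref{eq:gap} applies.
\end{proof}

\subsection{Sharpness of the convergence rate}

It remains to choose the parameters. Let $c_0:=10^{-6}/4$. We have not tried to optimize constants.

\begin{theorem}\label{thm:main}
Let $H\ge216$ and $\sigma>0$. Let $|\cA|\ge3$ be odd, $\Lambda=\log(|\cA|-1)$, and $N\ge H\Lambda$. There is an MDP with convex regularizers and at most $3+\log N$ states that has the following property. For every admissible schedule, there is a critic satisfying \eqref{eq:critic} with $\varsigma=0$ such that, with probability at least $2/3$, the iterates \eqref{eq:spmd} obey
\[
\min_{0\le k\le N}[f(\pi_k)-f(\pi^*)]\ \ge\ c_0\,\sigma H^{3/2}\sqrt{\frac{\Lambda}{N}} .
\]
Moreover, $f(\pi_0)-f(\pi^*)$ is at most four times the right side.
\end{theorem}

\begin{proof}
Take
\[
\kappa=1,\qquad \beta=10^{-6}\sigma\sqrt{H\Lambda/N},\qquad p_j=\min\{1,\,96\Lambda\cdot64^j/N\},
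\]
and let $J$ be the least $j\ge0$ with $p_j=1$. Since $96\Lambda>64$, we have $J\le\log_{64}N$, which bounds the number $2J+3$ of states. The policy $\pi_0$ pays at most $\beta$ per step, so $f(\pi_0)\le H\beta$. This is the last assertion.

We first check the second moment. By \eqref{eq:kick}, at every level $j$,
\[
p_j\xi^2\le\frac{96\Lambda\cdot64^j}{N}\cdot\frac{256\cdot4^j}{H}\cdot\frac{(1300N\beta)^2}{256^j\Lambda^2}
=96\cdot256\cdot1300^2\,\frac{N\beta^2}{H\Lambda}\le\frac{\sigma^2}{2}.
\]
The initial error at the hub adds at most $36\beta^2\le\sigma^2/2$. Hence \eqref{eq:critic} holds.

To verify \eqref{eq:interval}, we split the sum by levels. The indices without a level contribute at most $10\beta\theta_0N=10\Lambda/1300$.

Every index of level $J$ is marked. We have $16^J\le N/\Lambda$. This is clear if $J=0$, and otherwise $16^J\le16\cdot64^{J-1}<N/(6\Lambda)$. Thus $360\beta\theta_J\le1$, and each index of level $J$ contributes a nonpositive term.

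Fix $j<J$. Then $N/32^j>96\Lambda\cdot2^j\ge1$, so
\[
n_j:=\lfloor N/32^j\rfloor\ge N/(2\cdot32^j).
\]
Divide the indices of level $j$, in increasing order, into blocks of $n_j$ indices. The last block may be incomplete. Over any block, the terms $10\beta t_k$ add up to at most
\begin{equation}\label{eq:block}
10\beta\theta_{j+1}n_j\le\frac{160\Lambda}{1300}\,2^{-j}.
\end{equation}
The number of marked indices in a complete block is binomial with mean at least $48\Lambda\cdot2^j$. By Chernoff's inequality, it is below half its mean with probability at most $\exp(-6\Lambda\cdot2^j)\le2^{-6(j+1)}$. There are at most $2\cdot32^j$ complete blocks of level $j$. Therefore, outside an event of probability at most
\[
\sum_{j\ge0}2\cdot32^j\cdot2^{-6(j+1)}=\frac1{16},
\]
every complete block of every level contains at least $24\Lambda$ marked indices. Each marked index has $d_k\ge1/36$. By \eqref{eq:block}, every complete block then has a nonpositive total.

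An interval meets level $j$ in some complete blocks and at most two other pieces, each contained in a block. Hence the left side of \eqref{eq:interval} is at most
\[
\frac{10\Lambda}{1300}+2\sum_{j\ge0}\frac{160\Lambda}{1300}\,2^{-j}=\frac\Lambda2 .
\]
The hypotheses of Lemma~\ref{lem:stall} thus hold with probability at least $3/4-1/16>2/3$.
\end{proof}

On this instance, the first term of \eqref{eq:lan} is at most a constant times the last. Theorem~\ref{thm:main} therefore matches \eqref{eq:lan} up to an absolute constant. The gap never falls below a quarter of its initial value, so no rule for selecting an iterate can help. With an exact critic, in contrast, one sufficiently long step solves the same problem to any accuracy.

The errors in Theorem~\ref{thm:main} are rare and large. The next result shows that a polynomial loss remains without heavy tails.

\begin{theorem}\label{thm:bounded}
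In the setting of Theorem~\ref{thm:main}, suppose also that $N\le(H/216)^2\Lambda$. There is an MDP with convex regularizers and three states that has the following property. For every admissible schedule, there is an unbiased critic whose errors are always at most $\sigma$ in the $\ell_\infty$ norm such that, with probability at least $3/4$,
\[
\min_{0\le k\le N}[f(\pi_k)-f(\pi^*)]\ \ge\ c_0\,\sigma H^{3/2}(\Lambda/N)^{3/4}.
\]
\end{theorem}

\begin{proof}
Take $J=0$, $\kappa=\sqrt{\Lambda/N}\in[216/H,1]$ and $\beta=10^{-6}\sigma\sqrt H(\Lambda/N)^{3/4}$. Then $6\beta\le\sigma$, and \eqref{eq:kick} gives
\[
|\xi|\le20800\,\beta H^{-1/2}(N/\Lambda)^{3/4}\le\sigma .
\]
Every index of level $0$ is marked, and it satisfies $d_k\ge10\beta t_k$ because $360\beta\theta_0\le\Lambda/N=\kappa^2$. The other indices contribute at most $\Lambda/130$ to \eqref{eq:interval}. Lemma~\ref{lem:stall} gives the result.
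\end{proof}

When $N$ is of order $H$ up to logarithms, the bounds in Theorems~\ref{thm:main} and~\ref{thm:bounded} are of order $H\sigma$ and $H^{3/4}\sigma$. The method of the next section achieves $H^{1/2}\sigma$ with such a budget. Note also that the costs, and the regularizers on their domains, lie in $[0,1]$ if $\sigma\le\sqrt{\Lambda/N}$ in Theorem~\ref{thm:main}, and if $\sigma\le1$ in Theorem~\ref{thm:bounded}.

\section{Tested Policy Mirror Descent}\label{sec:tpmd}

In the examples above, an error first makes the evaluated policy worse, and the other states then react to a real change in the value function. We now prevent the first step.

\subsection{The algorithm}

The tested policy mirror descent (TPMD) method maintains two policies. The candidate $z_k$ takes mirror descent steps and is never evaluated. The incumbent $\pi_k$ is evaluated, and it changes only at states where the candidate passes a test.

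An accurate test at every iteration would be too expensive. We therefore draw the batch size from a heavy-tailed distribution, as in randomized multilevel Monte Carlo \cite{BG}. The test itself uses the median-of-means estimator \cite{NY}.

The inputs are a number of iterations $K$, a confidence level $\delta\in(0,1)$, a rate $\alpha\in(0,1/(4H)]$, and $\tau\ge0$ with $\lambda:=\mu+\tau>0$. Put
\begin{equation}\label{eq:tparam}
\eta:=2\alpha/\lambda,\qquad B:=\lceil1/\alpha\rceil,\qquad b:=\varsigma+\sigma\sqrt\alpha ,
\end{equation}
and let $M$ be the least odd integer with $M\ge8\log(K|\cS||\cA|/\delta)$. The parameter $\tau$ enters only the prox-mapping. The critic always evaluates the original problem.

\begin{algorithm}[H]
\caption{The tested policy mirror descent (TPMD) method}
\begin{algorithmic}
\State Set $\pi_0(s)=z_0(s)=u$ for all $s\in\cS$.
\For{$k=0,\dots,K-1$}
\State Call the critic at $\pi_k$ to obtain $\cQ_k$, and for all $s$ set
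\[
z_{k+1}(s)=\argmin_p\big\{\eta[\langle\cQ_k(s,\cdot),p\rangle+h_s(p)+\tau\KL(p\|u)]+\KL(p\|z_k(s))\big\}.
\]
\State Draw $n_k\in\{1,\dots,B\}$ independently, with $\Pr\{n_k\ge n\}=1/n$ for $n\le B$.
\State Make $M$ further groups of $n_k$ calls at $\pi_k$.
\State Let $\hat Q_k$ be the entrywise median of the $M$ group means, and let $\varepsilon_k=\varsigma+2\sigma/\sqrt{n_k}$.
\State For each $s$, set $\pi_{k+1}(s)=z_{k+1}(s)$ if
\[
\langle\hat Q_k(s,\cdot),\pi_k(s)-z_{k+1}(s)\rangle+h_s(\pi_k(s))-h_s(z_{k+1}(s))\ge\varepsilon_k\|\pi_k(s)-z_{k+1}(s)\|_1,
\]
\State and set $\pi_{k+1}(s)=\pi_k(s)$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\bbe[n_k]\le1+\log B$, the expected number of calls is at most
\begin{equation}\label{eq:calls}
K[1+M(1+\log B)].
\end{equation}

\subsection{Convergence analysis}

We begin with the reliability of the estimates used in the tests.

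\begin{lemma}\label{lem:mom}
With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\|\hat Q_k-Q^{\pi_k}\|_\infty\le\varepsilon_k\qquad\text{for all }k<K.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$ and an entry. The error of a group mean is an average of conditional biases, each at most $\varsigma$ in absolute value, plus an average of $n_k$ martingale differences with variances at most $\sigma^2$. By Chebyshev's inequality, its absolute value exceeds $\varepsilon_k$ with probability at most $1/4$, conditionally on the earlier groups. By the Azuma--Hoeffding inequality, this happens in more than half of the groups with probability at most $e^{-M/8}$. A union bound finishes the proof.
\end{proof}

Let $\cE$ be the event \eqref{eq:event}. The next two lemmas concern a \emph{modified run}. At the first violation of \eqref{eq:event}, if there is one, the modified run replaces $\hat Q_k$ and all later outputs of the critic by exact values. It agrees with the true run on $\cE$, it always satisfies \eqref{eq:event}, and its estimates $\cQ_k$ still satisfy \eqref{eq:critic}.

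Fix $k$ and $s$, and abbreviate $\ell=\ell_s^{\pi_k}$, $\pi=\pi_k(s)$, $z=z_k(s)$ and $z^+=z_{k+1}(s)$. Put
\[
g:=\ell(\pi)-\ell(z^+),\qquad r:=\|\pi-z^+\|_1 .
\]
Let $\varphi$ be the probability that $z^+$ is accepted, given the history up to the computation of $z_{k+1}$. The following lemma bounds the gain that is lost through rejection.

\begin{lemma}\label{lem:test}
In the modified run, acceptance implies $g\ge0$. Moreover,
\begin{equation}\label{eq:test}
2g(1-\varphi)\le\frac{\varphi r^2}{2\eta}+256\,\eta\sigma^2+16\,br .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:event}, the left side of the test differs from $g$ by at most $\varepsilon_kr$. Hence acceptance implies $g\ge0$, and $g\ge2\varepsilon_kr$ implies acceptance.

Inequality \eqref{eq:test} is immediate if $g\le8br$. Suppose that $g>8br$, so that $r>0$, and put $\bar n:=64\sigma^2r^2/g^2<1/\alpha$. If $n_k\ge\bar n$, then
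\[
2\varepsilon_kr=2\varsigma r+4\sigma r/\sqrt{n_k}\le g/4+g/2,
\]
and $z^+$ is accepted. If $\bar n\le1$, then $\varphi=1$ and \eqref{eq:test} holds. Otherwise $\lceil\bar n\rceil\le B$ gives $\varphi\ge1/\lceil\bar n\rceil\ge1/(2\bar n)$, whence
\[
\frac{\varphi r^2}{2\eta}\ge\frac{g^2}{256\,\eta\sigma^2}\ge2g-256\,\eta\sigma^2 . \qedhere
\]
\end{proof}

The first term on the right of \eqref{eq:test} will be paid for by the divergence between the incumbent and the candidate, which drops to zero upon acceptance. For the modified run, define vectors $\Delta_k$ and $\Phi_k$ by
\[
\Delta_k(s):=\bbe[V^{\pi_k}(s)-V^*(s)],\qquad
\Phi_k(s):=\frac1\eta\,\bbe\big[\KL(\pi^*(s)\|z_k(s))+\KL(\pi_k(s)\|z_k(s))\big],
\]
and let $Z:=2\tau\log|\cA|+810\,b^2/\lambda$.

\begin{lemma}\label{lem:rec}
For every $k<K$, the modified run satisfies $V^{\pi_{k+1}}\le V^{\pi_k}$, and
\begin{equation}\label{eq:rec}
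(I-\gamma\cP^{\pi^*})\Delta_k+(1+\alpha)\Phi_{k+1}\le\Phi_k+2(\Delta_k-\Delta_{k+1})+Z\mathbf 1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(s)$ equal $g$ if the candidate is accepted at $s$, and $0$ otherwise. Lemma~\ref{lem:test} gives $\psi\ge0$. By Lemma~\ref{lem:pd},
\begin{equation}\label{eq:mono}
V^{\pi_k}-V^{\pi_{k+1}}=(I-\gamma\cP^{\pi_{k+1}})^{-1}\psi\ge\psi\ge0 .
\end{equation}

Fix $s$, and let $\zeta$ be $\cQ_k(s,\cdot)$ minus its conditional mean. Then $\bbe\|\zeta\|_\infty^2\le4\sigma^2$, and Pinsker's inequality gives
\[
\langle\zeta,z-z^+\rangle\le\tfrac\eta2\|\zeta\|_\infty^2+\tfrac1\eta\KL(z^+\|z).
\]
By Lemma~\ref{lem:three}, every $p$ with $h_s(p)<\infty$ therefore satisfies
\[
\ell(z^+)-\ell(p)+\big(\tfrac1\eta+\lambda\big)\KL(p\|z^+)
\le\tfrac1\eta\KL(p\|z)+\tau\log|\cA|+\varsigma\|p-z^+\|_1+\langle\zeta,p-z\rangle+\tfrac\eta2\|\zeta\|_\infty^2 .
\]
Write $p^*:=\pi^*(s)$, $A^*:=\KL(p^*\|z^+)$ and $A:=\KL(\pi\|z^+)$. Add the last inequality for $p=p^*$ and for $p=\pi$, and note that $2\ell(z^+)-\ell(p^*)-\ell(\pi)=\ell(\pi)-\ell(p^*)-2g$. Bounding $2g$ by \eqref{eq:test}, and using $r^2\le2A$ and $\varsigma\le b$, we obtain
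\begin{align*}
\ell(\pi)-\ell(p^*)+\big(\tfrac1\eta+\lambda\big)(A^*+A)-\tfrac\varphi\eta A
&\le\tfrac1\eta[\KL(p^*\|z)+\KL(\pi\|z)]+2g\varphi+2\tau\log|\cA|\\
&\quad+b\|p^*-z^+\|_1+17\,br+256\,\eta\sigma^2\\
&\quad+\langle\zeta,p^*+\pi-2z\rangle+\eta\|\zeta\|_\infty^2 .
\end{align*}
By the inequalities of Young and Pinsker,
\[
b\|p^*-z^+\|_1+17\,br\le\tfrac\lambda2(A^*+A)+290\,b^2/\lambda .
\]
Since $1/\eta+\lambda/2=(1+\alpha)/\eta$, the divergence terms that remain on the left add up to at least
\[
\frac{1+\alpha}{\eta}\,[A^*+(1-\varphi)A].
\]
The expectation of this quantity is $(1+\alpha)\Phi_{k+1}(s)$, because $\KL(\pi_{k+1}(s)\|z^+)$ equals $0$ upon acceptance and $A$ otherwise.

We now take expectations of the other terms. By Lemma~\ref{lem:pd}, $\ell(\pi)-\ell(p^*)$ has mean $[(I-\gamma\cP^{\pi^*})\Delta_k](s)$. By \eqref{eq:mono}, $\bbe[g\varphi]=\bbe[\psi(s)]\le\Delta_k(s)-\Delta_{k+1}(s)$. The inner product with $\zeta$ has mean zero. Finally,
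\[
256\,\eta\sigma^2+\eta\,\bbe\|\zeta\|_\infty^2\le520\,\alpha\sigma^2/\lambda\le520\,b^2/\lambda .
\]
This proves \eqref{eq:rec}. All the expectations are finite by induction on $k$, since $V^*\le V^{\pi_k}\le V^{\pi_0}$.
\end{proof}

The noise enters \eqref{eq:rec} through $\eta\sigma^2$, whereas the corresponding recursion for SPMD \cite[Lemma~13]{Lan} contains $H\eta\sigma^2$. This leads to the following convergence result.

\begin{theorem}\label{thm:upper}
For any critic satisfying \eqref{eq:critic}, the event $\cE$ has probability at least $1-\delta$. On this event the TPMD iterates satisfy $V^{\pi_0}\ge V^{\pi_1}\ge\dots\ge V^{\pi_K}$. Moreover, for every $s\in\cS$,
\[
\bbe\big[(V^{\pi_K}(s)-V^*(s))\mathbf 1_{\cE}\big]
\le\frac{\|\Delta_0\|_\infty+H\lambda\log|\cA|}{(1+\alpha)^K-1}
+4H\tau\log|\cA|+\frac{1620\,H(\varsigma+\sigma\sqrt\alpha)^2}{\mu+\tau}.
\]
\end{theorem}

\begin{proof}
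The first two assertions follow from Lemmas~\ref{lem:mom} and~\ref{lem:rec}. For the third it suffices to bound $\|\Delta_K\|_\infty$. Put
\[
U:=\sum_{k<K}(1+\alpha)^k\Delta_k,\qquad W:=\sum_{k<K}(1+\alpha)^k=\frac{(1+\alpha)^K-1}{\alpha}.
\]
Summation by parts gives $\sum_{k<K}(1+\alpha)^k(\Delta_k-\Delta_{k+1})\le\Delta_0+\alpha U$. Multiplying \eqref{eq:rec} by $(1+\alpha)^k$ and summing, we obtain
\[
(I-\gamma\cP^{\pi^*})U\le\Phi_0+2\Delta_0+2\alpha U+ZW\mathbf 1 .
\]
Evaluate this at a state where $U$ is largest. Since $1-\gamma-2\alpha\ge1/(2H)$ and $\|\Phi_0\|_\infty\le\lambda\log|\cA|/(2\alpha)$,
\[
\|U\|_\infty\le\frac{H\lambda\log|\cA|}{\alpha}+4H\|\Delta_0\|_\infty+2HZW .
\]
Monotonicity gives $\Delta_K\le U/W$, and the result follows from $4\alpha H\le1$.
\end{proof}

\subsection{Oracle and sampling complexity}

We now choose the parameters for a target accuracy $\epsilon>0$. Let
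\begin{equation}\label{eq:beps}
b_\epsilon:=\max\Big\{\frac{\epsilon}{4000H\sqrt{\log|\cA|}},\ \sqrt{\frac{\mu\epsilon}{4000H}}\Big\}.
\end{equation}

\begin{corollary}\label{cor:calls}
Suppose that $\varsigma\le b_\epsilon/2$. Let $\tau=b_\epsilon/\sqrt{\log|\cA|}$ if the first term attains the maximum in \eqref{eq:beps}, and $\tau=0$ otherwise. Given $\bar\Delta\ge\|\Delta_0\|_\infty$, let
\[
\alpha=\min\Big\{\frac1{4H},\frac{b_\epsilon^2}{4\sigma^2}\Big\},\qquad
K=\Big\lceil\frac2\alpha\log\Big(1+\frac{2(\bar\Delta+H\lambda\log|\cA|)}{\epsilon}\Big)\Big\rceil .
\]
Then $\bbe[(V^{\pi_K}(s)-V^*(s))\mathbf 1_\cE]\le\epsilon$ for all $s$, and the expected number of calls is bounded by \eqref{eq:opt}.
\end{corollary}

\begin{proof}
We have $b\le b_\epsilon$. For either choice of $\tau$, the last two terms in Theorem~\ref{thm:upper} add up to at most $1624\,\epsilon/4000$. The first term is at most $\epsilon/2$, because $\log(1+\alpha)\ge\alpha/2$. The number of calls follows from \eqref{eq:calls}.
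\end{proof}

For $\mu>0$, the bias may thus be of order $\sqrt{\mu\epsilon/H}$, compared with $\epsilon/H$ in the analysis of \cite{Lan}.

In \cite[Section~5.1]{Lan} it is suggested that a factor $H$ in the sampling complexity might be saved at the price of more iterations. The next result shows that no such price is needed. Assume that $c(s,a)+h_s(p)\in[0,1]$ whenever $h_s(p)$ is finite. Consider the critic that averages $n$ independent trajectories of length $T$ from each state-action pair. By \cite[Section~5.1]{Lan}, it satisfies \eqref{eq:critic} with
\begin{equation}\label{eq:mc}
\varsigma=H\gamma^T,\qquad\sigma^2=\cO\big(H^2[\gamma^{2T}+\log(|\cS||\cA|)/n]\big).
\end{equation}

\begin{proposition}
Let $0<\epsilon<H$. With this critic and suitable $n$ and $T$, TPMD achieves $\bbe[V^{\pi_K}(s)-V^*(s)]\le2\epsilon$ for all $s$ in $K=\tilde\cO(H)$ iterations. The expected number of sampled transitions is
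\[
\tilde\cO\Big(|\cS||\cA|\Big[H^2+\min\Big\{\frac{H^5}{\epsilon^2},\frac{H^4}{\mu\epsilon}\Big\}\Big]\Big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:mc}, we can ensure $\varsigma\le b_\epsilon/2$ and $\sigma^2\le Hb_\epsilon^2$ with $T=\tilde\cO(H)$ and $n=\tilde\cO(1+H/b_\epsilon^2)$. Corollary~\ref{cor:calls} then has $\alpha=1/(4H)$. It uses $\tilde\cO(H)$ calls in expectation, each with $|\cS||\cA|nT$ transitions. Every gap is at most $H$, so with $\delta=\epsilon/H$ the complement of $\cE$ contributes at most $\epsilon$.
\end{proof}

For the same critic, Propositions~1--3 of \cite{Lan} give the terms $H^6/\epsilon^2$ and $H^5/(\mu\epsilon)$.

\section{A Lower Bound for Arbitrary Methods}\label{sec:minimax}

We now allow any adaptive randomized method that accesses the costs only through the critic. The proof uses a critic that reveals information only with small probability, a device familiar from stochastic optimization \cite{Arjevani}. Some care is needed because the value function magnifies differences in cost by a factor $H$. We cancel this effect by spreading random signs over many states.

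\begin{theorem}\label{thm:minimax}
Let $\gamma\ge1/2$, $\mu\ge0$ and $N\ge1$, and put $\bar b:=\max\{\varsigma/2,\ \sigma/(8\sqrt N)\}$. For every method that makes at most $N$ calls, there is an MDP with two actions, $\lceil2H^2\log(32N)\rceil$ states and regularizers $h_s=\mu\KL(\cdot\|u)$, together with a critic satisfying \eqref{eq:critic}, such that the output $\hat\pi$ obeys
\[
\min_{s\in\cS}\,[V^{\hat\pi}(s)-V^*(s)]\ \ge\ \frac H{24}\min\Big\{\bar b,\frac{\bar b^2}{\mu}\Big\}
\]
with probability at least $3/4$.
\end{theorem}

\begin{proof}
Let $\cA=\{1,-1\}$, and let every action lead to a uniformly random state. For $v\in\{1,-1\}^{\cS}$, let $c(s,a)=\bar b\,a\,v_s$. Write $Q_v^\pi$ for the action-value function of this problem and $Q_0^\pi$ for that of the problem with $c=0$. Let $m^\pi_s\in[-1,1]$ be the mean action under $\pi(s)$. Then
\[
G^\pi(s,a):=Q_v^\pi(s,a)-Q_0^\pi(s,a)=\bar b\,a\,v_s+\frac{\gamma H\bar b}{|\cS|}\langle v,m^\pi\rangle .
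\]
Call $\pi$ \emph{typical} if $|\langle v,m^\pi\rangle|\le|\cS|/H$. In that case $\|G^\pi\|_\infty\le2\bar b$.

The critic is exact at policies that are not typical. At a typical policy it acts as follows. If $\bar b=\varsigma/2$, it returns $Q_0^\pi$, whose error is at most $\varsigma\le\sigma$. Otherwise it returns $Q_0^\pi+16N\,G^\pi$ with probability $1/(16N)$, and $Q_0^\pi$ with the remaining probability. This answer is unbiased and has mean square error at most $16N\cdot4\bar b^2=\sigma^2$. So \eqref{eq:critic} holds in both cases.

Draw $v$ uniformly. Consider a reference run of the method, with the same internal randomness, in which every answer is $Q_0^\pi$. Its queries and its output are independent of $v$. By Hoeffding's inequality, each of its queries fails to be typical with probability at most $2\exp(-|\cS|/(2H^2))\le1/(16N)$. Hence the true run coincides with the reference run with probability at least $7/8$.

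The transitions do not depend on the actions, so an optimal policy minimizes the one-step cost at each state. The minimum is $-\mu\log\cosh(\bar b/\mu)$, which is read as $-\bar b$ when $\mu=0$. At a state with $v_sm_s^{\hat\pi}\ge0$, the one-step cost of $\hat\pi$ is nonnegative. It therefore exceeds the minimum by at least $\frac13\min\{\bar b,\bar b^2/\mu\}$, since $\log\cosh y\ge\frac13\min\{y,y^2\}$ for $y\ge0$.

Given the output of the reference run, the events $v_sm_s^{\hat\pi}\ge0$ are independent and each has probability at least $1/2$. At least a quarter of them occur, except with probability $e^{-|\cS|/8}\le1/32$. The gap at any state is at least $\gamma H\ge H/2$ times the average excess of the one-step cost. The claimed inequality thus holds with probability at least $7/8-1/32>3/4$ for random $v$, and hence for some fixed $v$.
\end{proof}

By Theorem~\ref{thm:minimax}, a method that guarantees accuracy $\epsilon$ on these problems must have
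\[
N=\Omega\Big(\min\Big\{\frac{H^2\sigma^2}{\epsilon^2},\frac{H\sigma^2}{\mu\epsilon}\Big\}\Big)
\qquad\text{and}\qquad
\varsigma=\cO\Big(\max\Big\{\frac\epsilon H,\sqrt{\frac{\mu\epsilon}{H}}\Big\}\Big).
\]
This holds for $f$ and for any other weighting of the states. By Markov's inequality, Corollary~\ref{cor:calls} yields a guarantee with a fixed budget and constant success probability, at the cost of constant factors. The upper and lower bounds therefore agree up to logarithms whenever the stochastic term in \eqref{eq:opt} is at least $H$.

\section{Concluding Remarks}\label{sec:conclusion}

We have determined how far the stochastic guarantees of \cite[Section~4]{Lan} can be improved under their own assumptions. For general convex regularizers, SPMD and SAPMD with admissible schedules need $\Omega(H^3\sigma^2\log|\cA|/\epsilon^2)$ iterations in the worst case, once $\epsilon$ is below a small constant multiple of $H\sigma$. The best method needs a factor $H$ fewer calls, up to logarithms and an additive term $\tilde\cO(H)$, and it can improve monotonically with high probability.

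The examples of Section~\ref{sec:lower} use nonsmooth, state-dependent regularizers and a critic tailored to the schedule. They do not settle the behavior of SPMD when $h=0$, when the critic is a plain Monte Carlo average, or when the stepsizes are random or violate \eqref{eq:adm}. We also do not claim that the exponent $3/4$ in Theorem~\ref{thm:bounded} is sharp. These questions, and the removal of the logarithmic factors from \eqref{eq:opt}, remain open.

\renewcommand\refname{Reference}
\end{document}
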